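# Budgets in Expectation Make Regret Independent of the Number of Ground Stations

Claude

*Autonomous unpublished manuscript*

**Abstract**—Energy-constrained satellite scheduling is commonly formulated as a bandit problem in which the *expected* energy of each ground station (GS) must stay within a budget. Known regret bounds for this problem grow like $\sqrt{MT}$ for $M$ GSs and $T$ slots. We show that the dependence on $M$ can be removed. We consider one task per slot, all GSs accessible, fixed CPU frequencies, independent latencies in $[0,1]$ over time, and a known horizon. GS $m$ may serve an expected fraction $\gamma_m\le1$ of the tasks, and $\Gamma=\sum_m\gamma_m\ge2$. We construct a scheduler that meets every budget exactly and has regret $O(\sqrt{\Gamma T}\log^{5/2}T)$ for every $M$, even when $M>T$. This is optimal up to the logarithm. We also determine what the gain costs. Suppose each GS has $H$ historical observations, and with high probability no GS may receive more than $B$ tasks. If $B\le T$ is at least a constant multiple of $T\max_m\gamma_m$ and of $\log T$, the minimax regret is $T/\sqrt{1+H+B/\Gamma}$, up to factors logarithmic in $M$ and $T$. Consequently, schedulers that enforce the budgets along each sample path can be polynomially suboptimal for the expected-budget problem.

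**Index Terms**—Satellite-terrestrial integrated networks, task scheduling, constrained bandits, minimax regret, offline historical information, multilevel sampling.

## 1 Introduction

A low Earth orbit satellite that offloads tasks to ground stations must learn which links are fast without exceeding any station's energy budget. Gao et al. [1] model this as a constrained bandit problem with offline history. Following the usual practice in stochastic network optimization [2], they constrain the time average of the *expected* energy. Their scheduler, TRDBL, combines confidence bounds with virtual queues. Without history, the learning term of its cumulative regret is $O(\sqrt{MT\log T})$.

The factor $\sqrt M$ looks unavoidable, because it is unavoidable without constraints [3]. Budgets even seem to make matters worse. If each GS can serve only a fraction $2/M$ of the traffic, the optimal schedule uses the better half of all GSs, and the scheduler must apparently classify every one of them.

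However, an expected budget restricts only the *law* of the schedule. A single run may use a few GSs, provided that they are drawn with the right probabilities. Exploiting this raises three difficulties. *First*, these probabilities depend on the unknown latencies of all GSs, most of which are never observed. *Second*, locating the boundary between fast and slow GSs seems to require both many GSs and many observations of each. *Third*, exploration consumes the budgets of GSs that the optimal schedule may already saturate, so it must be repaid almost exactly.

We resolve these difficulties for the core case of the model in [1]: one task per slot, all GSs accessible, fixed frequencies, and per-GS budgets that sum to $\Gamma\ge2$ times the traffic. The results are as follows.

- **Algorithm Design:** We propose *MSBE* (Multilevel Scheduling with Budget Exchange). It usually examines $O(\Gamma\log T)$ GSs accurately. With geometrically decreasing probability, it examines a larger sample more coarsely and corrects the errors of the smaller samples.
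- **Regret Independent of $M$:** MSBE satisfies every expected budget with no violation, and its regret is $O(\sqrt{\Gamma T}\log^{5/2}T)$ (Theorems 1 and 2).
- **Matching Lower Bound:** For every budget vector with $\Gamma\ge 2$ and every $T\ge\max\{\Gamma,200\}$, each scheduler without history has worst-case regret $\Omega(\sqrt{\Gamma T})$ (Theorem 3).
- **Tradeoff with Peak Load and History:** We determine the minimax regret, up to logarithms, as a function of the permitted peak load and the amount of history (Theorems 3 and 4).

Section 2 reviews earlier work, and Section 3 gives the model. Section 4 describes MSBE, Section 5 states the results, and Section 6 concludes. All proofs are in the appendices.

## 2 Related Work

**Works on Constrained Bandits:** Virtual queues have been combined with bandit learning for fairness constraints [4], general linear constraints [5], and satellite scheduling [1]. Bandits with knapsacks [6], [7] control realized consumption. For $M$ unrelated arms, the worst-case bounds in these works grow at least like $\sqrt{MT}$, including those that constrain only expectations.

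**Works on Offline History:** History-aware confidence bounds were introduced in [8]. Cheung and Lyu [9] proved nearly matching minimax bounds for unconstrained bandits. With $H$ unbiased observations per arm, their rate is $T/\sqrt{H+T/M}$ up to logarithms.

**Works on Smoothed Benchmarks:** Our benchmark is the best distribution of bounded density with respect to a known measure. Related benchmarks appear in smoothed regret [10], [11] and in quantile regret [12], [13], where rates resembling $\sqrt{\Gamma T}$ are known. Those results either leave the learner free to violate the density bound or depend on the complexity of a policy or regression class, which here grows with $M$. The difficulty in our problem is that the learner must obey the bound too.

**Ideas Used in the Design:** Sampling with a prescribed law from unknown parameters is the subject of Bernoulli factories [14], [15], [16]. The random choice of a level follows randomized multilevel simulation [17]. Passing on only a window of doubtful ranks is a classical device in selection algorithms [18], [19]. Our search for a position is a form of successive elimination [20], and the lower bound adapts the change-of-measure method of [3].

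**Novelty of Our Work:** To our knowledge, this is the first regret bound of order $\sqrt T$, up to logarithms, that is independent of the number of arms and is attained by a learner satisfying per-arm expected budgets. The main new ingredients are a hierarchy whose accuracy decreases as its sample grows, and an exchange that repays exploration exactly.

## 3 System Model

### 3.1 Basic Model

There are $M$ GSs and $T$ slots. In each slot, the satellite sends one unit task to a GS of its choice and observes the latency of that task. The latencies of GS $m$ lie in $[0,1]$ and are i.i.d. over time, with unknown mean $w_m$. CPU frequencies are fixed, so processing time is included in this latency.

Before the first slot, the scheduler receives $H\ge0$ independent observations of each GS, from the same distributions. It knows $T$ and the budgets, and it may randomize. Let $N_m$ be the number of tasks sent to GS $m$.

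### 3.2 Energy Consumption

A task consumes a known amount of energy at each GS. Dividing the per-slot budget by this amount and capping the result at one gives a number $\gamma_m\in(0,1]$. A scheduler is *feasible* if, for all latency distributions,

$$\mathbb E[N_m]\le\gamma_mT\qquad\text{for all }m.\tag{1}$$

Repeating a feasible scheduler every $T$ slots satisfies the long-term GS constraints of [1]. We write

$$\Gamma=\sum_m\gamma_m,\qquad \mu_m=\gamma_m/\Gamma,$$

and assume throughout that $\Gamma\ge2$.

A scheduler is *$B$-limited* if $\Pr(\max_mN_m>B)\le1/T$ for all latency distributions. Every scheduler is $T$-limited.

### 3.3 Problem Formulation

The least mean latency allowed by (1) is

$$w^*=\min\Big\{\sum_mw_mz_m:\ 0\le z_m\le\gamma_m,\ \sum_mz_m=1\Big\}.$$

We seek a feasible scheduler with small cumulative regret

$$Reg(T)=\sum_mw_m\mathbb E[N_m]-Tw^*.$$

This is the problem of [1] without changing accessibility, frequency scaling, or a binding satellite budget. We make no claim about those features.

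## 4 Algorithm Design

A small random sample of GSs can be ranked accurately, but its share of fast GSs fluctuates. We therefore let a small sample use only its safely fast members and offer the doubtful ones to a sample four times larger. The larger sample is used half as often and is ranked with twice the error. All levels then contribute about equally to the regret.

### 4.1 Problem Reformulation

Set $L=\lceil3\ln(2T)\rceil$, $n_0=\lceil32\Gamma L\rceil$ and $k_0=n_0/\Gamma$. Let $J$ be the largest nonnegative integer with

$$11(J+1)Ln_04^J\le T.\tag{2}$$

If there is none, MSBE draws the GS for every task from $\mu$. Otherwise, for $0\le j\le J$, define

$$n_j=4^jn_0,\quad k_j=4^jk_0,\quad \sigma_j=2^{-j-1},\quad R_j=2^{j-1}k_0,\quad \ell_j=J-j.$$

Also set $A_0=R_0/2$ and $A_j=3R_j/2$ for $j\ge1$.

**Blocks.** A level-$j$ *block* $b$ is a list of $n_j$ independent draws from $\mu$, called *copies*. We write $w_s$ for the mean latency of the GS behind copy $s$. For $j\ge1$, the four consecutive quarters of $b$ are its *children*.

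**Pools.** Each level-$j$ block has an interval of *positions* $[0,P_j)$, where $P_0=\sigma_0n_0$ and $P_j=\sigma_jn_j+4R_{j-1}$. Since $\sigma_jn_j=\Gamma R_j$,

$$A_j+R_j\le P_j\le2\sigma_jn_j.\tag{3}$$

The positions $[0,A_j)$ form the block's *own segment*. The positions $[A_j,A_j+R_j)$ form its *offer*. The *pool* of $b$ has total length $P_j$ and consists of two kinds of items:

- for each copy $s\in b$, an interval of length $\sigma_j$, called the *share* of $s$;
- for each child, the positions in that child's offer.

**Values.** For a set $X$ of copies, define recursively

$$G_b(X)=\sigma_j|X\cap b|+\sum_{c\text{ child of }b}\min\{R_{j-1},(G_c(X)-A_{j-1})^+\}.\tag{4}$$

This function is monotone, with $G_b(\emptyset)=0$ and $G_b(b)=P_j$. For a vector $x$ indexed by copies, put

$$v_b(u;x)=\min\{y:G_b(\{s:x_s\le y\})>u\}.$$

Monotonicity gives

$$|v_b(u;x)-v_b(u;x')|\le\|x-x'\|_\infty.\tag{5}$$

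Under $x$, the share of $s$ has *value* $x_s$, and position $u'$ of a child $c$ has value $v_c(u';x)$. The pool items of value at most $y$ then have total length $G_b(\{x\le y\})$. Thus $v_b(\cdot\,;x)$ lists the values of the pool in increasing order.

### 4.2 Online Learning Procedure

Give each copy its own independent list of latency samples, which is read as tasks are sent to it. Let $x^{(0)}_s=1/2$. For $i\ge1$, let $x_s^{(i)}$ be the mean of the first $4^iL$ samples.

Fix a level-$j$ block $b$, and write $\ell=\ell_j$. Sort its pool by value under $x^{(\ell)}$, breaking ties in a fixed order. This defines a length-preserving bijection $\phi_b$ from positions to pool items.

Call a position $u$ and a copy $s\in b$ *$i$-near* if

$$|v_b(u;x^{(i)})-x_s^{(i)}|\le8\cdot2^{-i}.$$

A *lookup* of $u$ finds $\phi_b(u)$ without reading all the samples. It starts from $\tilde x^{(0)}=x^{(0)}$ and does the following for $i=0,\dots,\ell-1$.

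1. Compute $y_i=v_b(u;\tilde x^{(i)})$.
2. For each copy with $|\tilde x_s^{(i)}-y_i|\le8\cdot2^{-i}$, send tasks to it until $4^{i+1}L$ of its samples are known. Set $\tilde x_s^{(i+1)}=x_s^{(i+1)}$.
3. For every other copy, set $\tilde x_s^{(i+1)}$ to $-\infty$ or $+\infty$, according to whether $\tilde x^{(i)}_s$ is below or above $y_i$.

Finally, it sorts the pool under $\tilde x^{(\ell)}$ and returns the item at position $u$.

We charge a lookup through

$$h_i=\frac{8\cdot4^iL}{T},\qquad d(u,s)=\sum_{i<\ell}h_i\mathbf 1\{u,s\text{ are }i\text{-near}\},\qquad \eta(u)=\sum_{s\in b}d(u,s).$$

Let $\bar\eta=8Ln_04^J/(3T)$. Then $n_jh_i=3\bar\eta\,4^{i-\ell}$, and (2) gives

$$\eta(u)\le\sum_{i<\ell}n_jh_i\le\bar\eta\le\frac1{4(J+1)},\qquad \sum_{i<\ell}n_jh_i2^{-i}\le\frac34\,2^{-\ell}.\tag{6}$$

### 4.3 Online Control Procedure

A lookup of $u$ borrows $d(u,s)$ from copy $s$ and leaves the item $\phi_b(u)$ underused. To compensate, a run that is assigned to the share of $s$ is sometimes redirected to $\phi_b(u)$. The procedure Serve implements this exchange and returns a probability vector on the copies.

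For a pool item $\iota$, let $\Lambda(\iota)$ be the unit vector $\mathbf e_s$ if $\iota$ is in the share of $s$. If $\iota$ is position $u''$ of a child $c$, let $\Lambda(\iota)$ be the result of Serve$(c,u'')$.

**Algorithm 1: Multilevel Scheduling with Budget Exchange (MSBE)**

1. Choose level $0$ with probability $1/4$, and level $j\in\{1,\dots,J\}$ with probability $\frac342^{-j}$. With the remaining probability $\frac342^{-J}$, draw every GS from $\mu$ and stop.
2. Draw a block $b$ of the chosen level $j$, and draw $u$ uniformly from $[0,A_j)$.
3. Compute $\Pi=\text{Serve}(b,u)$. Let $t_s$ be the number of tasks sent to copy $s$ so far.
4. Send each remaining task to copy $s$ with probability proportional to $T\Pi_s-t_s$.

**Serve$(b,u)$**, for a block of level $j$:

5. Look up $u$ and set $\iota=\phi_b(u)$.
6. If $\iota$ is in the share of a copy $s$, draw $u'\in[0,P_j)$ from the sub-probability density $2d(u',s)/\sigma_j$.
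7. If no $u'$ was drawn, return $d(u,\cdot)+(1-\eta(u))\Lambda(\iota)$.
8. Otherwise, look up $u'$ and set $\xi=1-\eta(u)-\eta(u')$. With probability $1/(2\xi)$, replace $\iota$ by $\phi_b(u')$. Return $d(u,\cdot)+d(u',\cdot)+\xi\Lambda(\iota)$.

By (3) and (6), the density in line 6 has mass at most $4\bar\eta\le1$, and $\xi\ge1/2$.

The scheduler evaluates $\phi_b$ and $d$ using the vectors $\tilde x^{(i)}$. Appendix A shows that this is exact whenever all estimates are accurate. If some step cannot be carried out, all remaining tasks go to the first copy drawn in line 2.

### 4.4 Computational Complexity

One evaluation of (4) takes $O(n_j)$ operations, and a run makes at most $2(J+1)$ lookups. MSBE therefore uses $T\,\mathrm{polylog}(T)$ arithmetic operations and at most $T$ draws from $\mu$.

## 5 Performance Analysis

Below, $c$ and $C$ denote positive universal constants.

### 5.1 Energy Consumption Constraints

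**Theorem 1.** *If $\Gamma\ge2$, then MSBE satisfies (1) for every $M$, every $T\ge1$, and all latency distributions on $[0,1]$.*

The proof is in Appendix B.

### 5.2 Regret Bound

**Theorem 2.** *Under the assumptions of Theorem 1, and without using history, MSBE has*

$$Reg(T)\le C\sqrt{\Gamma T}\,\ln^{5/2}(2T).$$

The proof is in Appendix C.

*Remark 1:* Without constraints, $\gamma_m=1$ and $\Gamma=M$, so the classical rate is recovered. If $\gamma_m=2/M$, the regret is $\tilde O(\sqrt T)$ however large $M$ is, although the benchmark uses the best $M/2$ GSs.

### 5.3 Tradeoff among Regret, Peak Load and History

**Theorem 3.** *Let $\Gamma\ge2$, $T\ge200$ and $0<B\le T$. For every $B$-limited scheduler, feasible or not, there are Bernoulli latencies for which*

$$Reg(T)\ge\frac{cT}{\sqrt{1+H\ln(2M)+B/\Gamma}}.$$

**Theorem 4.** *Let $\Gamma\ge2$ and $T\ge200$. Suppose that $B=T$, or that*

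$$\max\{6T\max_m\gamma_m,\ 2\log_2T\}\le B\le T.$$

*Then some feasible $B$-limited scheduler satisfies, for all latency distributions,*

$$Reg(T)\le\frac{CT\ln^3(\Gamma T)}{\sqrt{1+H+B/\Gamma}}.$$

The proofs are in Appendices D and E.

*Remark 2 (virtual queues):* Take $\gamma_m=2/M$ and $H=0$. A scheduler whose virtual queues all end below $Q$ has $N_m\le2T/M+Q$. If this holds with probability $1-1/T$, Theorem 3 gives worst-case regret $\Omega(T/\sqrt{1+T/M+Q})$. For $Q=O(1)$ and $M\le T$, this is $\Omega(\sqrt{MT})$. For $Q=O(\sqrt T)$ and $M\ge\sqrt T$, it is $\Omega(T^{3/4})$. MSBE has regret $\tilde O(\sqrt T)$ in both cases.

*Remark 3 (history):* Up to logarithms, history improves the minimax rate only when $H$ exceeds $B/\Gamma$. For equal budgets enforced along sample paths, this threshold is about $T/M$. For expected budgets, it is $T/\Gamma$. The value of a given history thus depends on how the budgets are interpreted.

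*Remark 4 (constellations):* By Theorem 3, approaching the rate $\sqrt{\Gamma T}$ without history requires runs that put a nearly linear load on one GS. This averages out when many satellites share the GSs. Suppose $K$ satellites run MSBE independently, each with budgets $\gamma_m$ and its own independent latencies. By Chernoff's bound, for $0<\epsilon\le1$, the total load of GS $m$ exceeds $(1+\epsilon)K\gamma_mT$ with probability at most $e^{-\epsilon^2K\gamma_m/3}$.

## 6 Conclusion

For single-task scheduling with full accessibility, fixed frequencies and $\Gamma\ge2$, the cost of learning under expected budgets is governed by the total budget $\Gamma$. A further dependence on the number of GSs arises from limiting the realized loads. The constants in MSBE are large, and we report no simulations. It remains open to remove the logarithmic factors, and to handle overlapping accessibility sets, frequency scaling, and a shared satellite budget.

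## Appendix A: Correctness of the Implementation

In Appendices A–C, assume that $J$ exists. Otherwise MSBE is feasible because $\mu_m\le\gamma_m$, and its regret is at most $T\le\sqrt{11Ln_0T}$, as required.

We may realize line 2 by drawing a whole level-$J$ block, the *root*, and choosing one of its $4^{J-j}$ level-$j$ descendants uniformly. By the probabilities in line 1, the pair $(b,u)$ then has the same density $1/k_J$ on the own segment of every block.

Let $\mathcal G$ be the event that $|x_s^{(i)}-w_s|\le2^{-i}$ for all copies $s$ of the root and all $i\le J$. Conditionally on the GSs behind the copies, Hoeffding's inequality gives

$$\Pr(\mathcal G^c)\le2n_JJe^{-2L}\le\frac1{32T^4}.\tag{7}$$

The *ideal run* executes Serve with $\phi_b$ and $d$ computed from the complete sample lists. Let $\bar\Pi_b(u)$ be its mean output, conditionally on the copies and their lists.

**Lemma 1.** *On $\mathcal G$, the actual run coincides with the ideal run.*

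*Proof.* Consider a lookup of $u$ in $b$, and put $y=v_b(u;w)$. We claim that for every $i\le\ell$ and every $s$, either $\tilde x_s^{(i)}=x_s^{(i)}$, or both numbers lie on the same side of $y$ at distance greater than $11\cdot2^{-i}$.

This holds for $i=0$. Suppose it holds for $i$. Then $\tilde x^{(i)}$ and $x^{(i)}$ have the same strict and weak sublevel sets at all thresholds within $11\cdot2^{-i}$ of $y$. By (5), $v_b(u;x^{(i)})$ is within $2^{-i}$ of $y$, so it equals $y_i$. The lookup therefore identifies the $i$-near copies correctly, as well as the side of every other copy.

For a copy that is not $i$-near, $w_s$ is farther than $6\cdot2^{-i}$ from $y$ on that side. Hence $x_s^{(i+1)}$ is farther than $11\cdot2^{-i-1}$ from $y$ on the same side. This proves the claim, and shows that $d(u,\cdot)$ is computed correctly.

The item $\phi_b(u)$ is determined by the strict and weak sublevel sets of $x^{(\ell)}$ at $v_b(u;x^{(\ell)})$. It is therefore also computed correctly.

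Finally, suppose that $\phi_b(u)$ is in the share of $s$. Then $|w_s-y|\le2\cdot2^{-\ell}$, so $|x_s^{(i)}-y|\le2\cdot2^{-i}$ for $i<\ell$. The positions that are $i$-near $s$ form the interval

$$\Big[G_b(\{x^{(i)}<x_s^{(i)}-8\cdot2^{-i}\}),\ G_b(\{x^{(i)}\le x_s^{(i)}+8\cdot2^{-i}\})\Big).$$

Both thresholds are within $10\cdot2^{-i}$ of $y$. So the density in line 6 is computed correctly from the lookup of $u$. ∎

**Lemma 2.** *On $\mathcal G$, we have $t_s\le T\Pi_s$ for every copy $s$. Hence the lookups fit in the horizon, and after line 4 copy $s$ has received $T\Pi_s$ tasks in conditional expectation.*

*Proof.* Each recursive call is multiplied by at least $1-2\bar\eta$. By (6), every lookup therefore contributes at least $(1-2\bar\eta)^Jd(u,\cdot)\ge d(u,\cdot)/2$ to $\Pi$. Stage $i$ of the lookup sends tasks only to $i$-near copies, and at most $4^{i+1}L=Th_i/2$ to each. ∎

## Appendix B: Proof of Theorem 1

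**Lemma 3 (exact repayment).** *For every level-$j$ block $b$ and all sample lists,*

$$\int_0^{P_j}\bar\Pi_b(u)\,du=\sigma_j\sum_{s\in b}\mathbf e_s+\sum_{c\text{ child of }b}\ \int_{\text{offer of }c}\bar\Pi_c(u)\,du.\tag{8}$$

*Proof.* Let $\bar\Lambda(u)$ be the conditional mean of $\Lambda(\phi_b(u))$. Since $\phi_b$ preserves length, the right side of (8) equals $\int\bar\Lambda(u)\,du$.

Without line 6, the left side would be

$$\int\big[d(u,\cdot)+(1-\eta(u))\bar\Lambda(u)\big]\,du.\tag{9}$$

Suppose that $\phi_b(u)$ is in the share of $s$ and that $u'$ is drawn. Compared with line 7, line 8 changes the mean output by

$$d(u',\cdot)+\tfrac12\bar\Lambda(u')-\big(\tfrac12+\eta(u')\big)\mathbf e_s.$$

The share of $s$ has length $\sigma_j$, so the total change is

$$\sum_s\int2d(u',s)\Big[d(u',\cdot)+\tfrac12\bar\Lambda(u')-\big(\tfrac12+\eta(u')\big)\mathbf e_s\Big]du'=\int\big[\eta(u')\bar\Lambda(u')-d(u',\cdot)\big]\,du'.$$

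Adding this to (9) gives $\int\bar\Lambda(u)\,du$. ∎

Put $S_j=\sum_{i\le j}\sigma_i=1-2^{-j-1}$. Sum (8) over all blocks of the root. The offers of the non-root blocks cancel. Dropping nonnegative terms gives, coordinatewise,

$$\sum_b\int_{\text{own segment of }b}\bar\Pi_b(u)\,du\le S_J\sum_s\mathbf e_s.$$

So the ideal run gives each copy mean weight at most $S_J/k_J$. We now bound three contributions to $\mathbb E[N_m]/T$.

- The root contains $n_J\mu_m$ copies of GS $m$ on average. By Lemmas 1 and 2, runs on $\mathcal G$ contribute at most $n_J\mu_mS_J/k_J=S_J\gamma_m$.
- Runs that stop in line 1 contribute $\frac342^{-J}\mu_m\le\frac382^{-J}\gamma_m$.
- Any other run uses GS $m$ only if it appears in the root. By (7), these runs contribute at most $n_J\mu_m/(32T^4)\le\frac182^{-J}\gamma_m$.

The sum is at most $\gamma_m$. ∎

## Appendix C: Proof of Theorem 2

We first show that Serve attains nearly the true value of its position.

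**Lemma 4.** *On $\mathcal G$, for every level-$j$ block $b$ and every position $u$,*

$$w\cdot\bar\Pi_b(u)\le v_b(u;w)+100\cdot2^{-\ell_j}.$$

*Proof.* We use induction on $j$. Put $\delta=2^{-\ell_j}$ and $y(u)=v_b(u;w)$.

If $u$ and $s$ are $i$-near, then $|w_s-y(u)|\le10\cdot2^{-i}$. By (6),

$$w\cdot d(u,\cdot)\le\eta(u)y(u)+7.5\,\delta.$$

By (5), the value of $\phi_b(u)$ under $w$ is within $2\delta$ of $y(u)$. If this item belongs to a child, the induction hypothesis adds at most $50\delta$. Thus $w\cdot\bar\Lambda(u)\le y(u)+52\delta$.

Set $u'=u$ when no second position is drawn. Given $u'$, the mean latency of the output is at most $\max\{y(u),y(u')\}+67\delta$.

The density in line 6 is a sum of components indexed by $i<\ell_j$. By (3), component $i$ has mass at most $4n_jh_i$. On that component, $|y(u')-y(u)|\le10\cdot2^{-i}+2\delta\le11\cdot2^{-i}$. By (6), the mean of $|y(u')-y(u)|$ is therefore at most $33\delta$. The total error is at most $100\delta$. ∎

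Next we show that the true values of the own segments are nearly optimal. Choose $\theta\in[0,1]$ with

$$\mu\{m:w_m<\theta\}\le1/\Gamma\le\mu\{m:w_m\le\theta\},$$

and put $\psi(y)=(\theta-y)^+$. The optimal allocation fills all GSs below $\theta$ and places the rest at $\theta$. Hence

$$w^*=\theta-\sum_m\gamma_m\psi(w_m).\tag{10}$$

Mark every copy with $w_s<\theta$. Mark copies with $w_s=\theta$ independently, at a rate that makes the overall marking probability $1/\Gamma$. Let $X$ be the marked set, and let $Z_b=|X\cap b|$.

Let $\mathcal B$ be the event that $|Z_b-k_j|\le R_j/2$ for every level $j$ and every level-$j$ block $b$. By Chernoff's bound, each block fails with probability at most $2e^{-k_0/48}\le1/(2T^2)$. There are at most $2\cdot4^J$ blocks, and $32\Gamma4^J\le T$. Together with (7), this gives

$$(1+\Gamma)\Pr(\mathcal B^c\cup\mathcal G^c)\le1/T\le2^{-J}.\tag{11}$$

**Lemma 5.** *On $\mathcal B$, we have $v_b(u;w)\le\theta$ on every own segment, and*

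$$\sum_b\int_{\text{own segment of }b}\psi(v_b(u;w))\,du\ge S_J\sum_s\psi(w_s)-R_J.$$

*Proof.* We show by induction that every level-$j$ block satisfies

$$G_b(X)-A_j=R_j/2+S_j(Z_b-k_j)\in[0,R_j].\tag{12}$$

The inclusion follows from $\mathcal B$. For $j=0$, the equality follows from $G_b(X)=\sigma_0Z_b$. For $j\ge1$, the hypothesis shows that no term of (4) is truncated, so

$$G_b(X)=\sigma_jZ_b+R_j+S_{j-1}(Z_b-k_j).$$

Subtracting $A_j=\sigma_jk_j+R_j/2$ proves (12).

Since $\{w<\theta\}\subseteq X\subseteq\{w\le\theta\}$, (12) implies that $v_b(u;w)\le\theta$ for $u<A_j$ and that $v_b(u;w)\ge\theta$ for $u\ge A_j+R_j$.

Because $v_b(\cdot\,;w)$ lists the values of the pool,

$$\int_0^{P_j}\psi(v_b(u;w))\,du=\sigma_j\sum_{s\in b}\psi(w_s)+\sum_c\int_{\text{offer of }c}\psi(v_c(u;w))\,du.$$

Positions beyond the offer contribute zero to the left side. Sum over all blocks. The offers cancel except for that of the root, which contributes at most $R_J$. ∎

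We now combine the two lemmas. Averaged over the level chosen in line 1, the error in Lemma 4 is $(25+75J)2^{-J}$. Stopping in line 1 costs at most $\frac342^{-J}$ per slot, and $R_J/k_J=\frac122^{-J}$. Hence, on $\mathcal G\cap\mathcal B$, the conditional mean of $\sum_mw_mN_m/T$ is at most

$$Y=\theta-\frac{S_J}{k_J}\sum_s\psi(w_s)+(26.25+75J)2^{-J}.$$

Off this event, it is at most $1\le Y+1+\Gamma$.

By (10), $\mathbb E\sum_s\psi(w_s)/k_J=\theta-w^*\le1$. Taking expectations and using (11) gives

$$Reg(T)\le75(J+1)2^{-J}T.$$

The maximality of $J$ implies $2^{-J}\le2\sqrt{11(J+2)Ln_0/T}$. Since $J+2$ and $L$ are $O(\ln(2T))$ and $n_0=O(\Gamma L)$, the theorem follows. ∎

## Appendix D: Proof of Theorem 3

Let $\epsilon>0$ be a small universal constant, and put

$$\Delta=\frac{\epsilon}{\sqrt{1+H\ln(2M)+B/\Gamma}},\qquad q=\frac1{4\Gamma}\le\frac18.$$

Make each GS *fast* independently with probability $q$. Latencies are independent Bernoulli variables, with mean $\frac12-\Delta$ for a fast GS and $\frac12$ otherwise.

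Let $F=\sum_{m\text{ fast}}\gamma_m$, and let $N_{\rm fast}$ count the tasks sent to fast GSs. The regret averaged over instances is

$$\Delta\big(T\,\mathbb E\min\{1,F\}-\mathbb EN_{\rm fast}\big).$$

We have $\mathbb EF=1/4$ and $\mathbb EF^2\le5/16$. Since $\min\{1,F\}\ge F-F^2/4$,

$$\mathbb E\min\{1,F\}\ge11/64.\tag{13}$$

Fix $m$ and put $\tilde N_m=\min\{N_m,B\}$. Consider three laws, each averaged over the types of the other GSs. Under $\mathbb P_0$, GS $m$ is slow. Under $\mathbb P_1$, it is fast. Under $\mathbb P'$, its history is slow and its online samples are fast.

*Online samples.* The chain rule gives $\mathrm{KL}(\mathbb P_0\|\mathbb P')\le3\Delta^2\mathbb E_0N_m$. The squared $L^2$ distance between the square roots of two densities is at most their KL divergence. The triangle inequality in $L^2$ therefore gives

$$\sqrt{\mathbb E'\tilde N_m}\le\sqrt{\mathbb E_0\tilde N_m}+\sqrt{B\,\mathrm{KL}(\mathbb P_0\|\mathbb P')}.$$

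Since $\Delta\sqrt B\le\epsilon\sqrt\Gamma$ and $\Gamma\ge2$,

$$\mathbb E'\tilde N_m\le\Gamma\big(2^{-1/2}+\sqrt3\,\epsilon\big)^2\,\mathbb E_0N_m.$$

*History.* The logarithm of $d\mathbb P_1/d\mathbb P'$ is a sum of $H$ independent terms. Under $\mathbb P_1$, each has mean at most $4\Delta^2$ and range at most $5\Delta$. By Hoeffding's inequality, for small $\epsilon$ the sum exceeds $\sqrt\epsilon$ with probability at most $(2M)^{-1/(50\epsilon)}\le\epsilon/M$. Hence

$$\mathbb E_1\tilde N_m\le e^{\sqrt\epsilon}\,\mathbb E'\tilde N_m+\epsilon T/M.$$

*Summation.* We have $\sum_m\mathbb E[N_m\mid m\text{ slow}]\le T/(1-q)\le8T/7$. Because the scheduler is $B$-limited, truncation at $B$ removes at most one task in expectation. Therefore

$$\frac{\mathbb EN_{\rm fast}}T\le\frac27e^{\sqrt\epsilon}\big(2^{-1/2}+\sqrt3\,\epsilon\big)^2+\epsilon+\frac1{200}.$$

As $\epsilon\to0$, the right side tends to $\frac17+\frac1{200}<\frac{11}{64}-\frac1{50}$. By (13), for a sufficiently small $\epsilon$ the average regret is at least $\Delta T/50$. Some instance attains this bound. ∎

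## Appendix E: Proof of Theorem 4

If $B=T$, set $\tau=T$. Otherwise set $\tau=\lfloor B/(2\log_2T)\rfloor\ge1$.

*Case $H<B/\Gamma$.* Split the horizon into frames of length $\tau$, with a possibly shorter last frame. Run MSBE independently in each frame. By Theorems 1 and 2, this scheduler is feasible, and

$$Reg(T)\le\min\big\{T,\ CT\sqrt{\Gamma/B}\,\ln^3T\big\}.$$

This is the required bound in this case.

*Case $H\ge B/\Gamma$.* Let $\hat w$ be the vector of historical means. Let $\hat z$ solve the program of Section 3.3 with $\hat w$ in place of $w$. Draw every GS independently from $\hat z$. This scheduler is feasible.

Because $\hat w$ is unbiased, $Reg(T)/T\le\mathbb E[(w-\hat w)\cdot\hat z]$. Also $\mathrm{KL}(\hat z\|\mu)\le\ln\Gamma$. For any $\lambda>0$, the variational formula for KL divergence, Jensen's inequality and Hoeffding's lemma give

$$\lambda\,\mathbb E[(w-\hat w)\cdot\hat z]\le\ln\Gamma+\mathbb E\ln\sum_m\mu_me^{\lambda(w_m-\hat w_m)}\le\ln\Gamma+\frac{\lambda^2}{8H}.$$

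Optimizing $\lambda$ yields $Reg(T)\le T\sqrt{\ln\Gamma/(2H)}$, which suffices since $H\ge1$.

*Peak load.* There is nothing to prove if $B=T$, so let $B<T$. In both cases, conditionally on the history, $N_m$ is a sum of independent variables in $[0,\tau]$. Its conditional mean $\nu_m$ satisfies $\nu_m\le\gamma_mT\le B/6$, and $\sum_m\nu_m=T$. Chernoff's bound gives

$$\sum_m\Pr(N_m>B)\le\sum_m\Big(\frac{e\nu_m}B\Big)^{B/\tau}\le\frac{2eT}B\,2^{-B/\tau}\le\frac1T.$$

Thus the scheduler is $B$-limited. ∎
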